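# Convergent Deterministic Discretizations of Nonexpansive Fixed Point Problems in Hilbert Space Exist Exactly Under σ-Compact Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** Let $C$ be a closed convex subset of a separable real Hilbert space, and let $K$ be any subset of $C$. We consider all deterministic schemes that use finitely many exact, adaptively chosen measurements $\langle Tz,e\rangle$ per step. We prove that one such scheme converges to a fixed point of every nonexpansive $T:C\to C$ having a fixed point in $K$ if and only if $K$ is covered by countably many compact sets. The criterion is the same for weak and strong convergence. When $K$ is convex and either closed or symmetric, it also decides strong convergence for mappings with a unique fixed point. When the criterion holds and the optimal solution lies in $K$, a Galerkin form of the general iterative scheme for variational inequalities and countable families of nonexpansive mappings converges strongly to that solution.

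**Index Terms—** Fixed point, nonexpansive mapping, variational inequality, Galerkin method, strong convergence

## I. INTRODUCTION

Throughout, $H$ is a separable infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$, and call $T$ nonexpansive if it is $1$-Lipschitz. For $B:C\to H$, let $VI(C,B)$ be the set of $x\in C$ with $\langle Bx,v-x\rangle\ge0$ for all $v\in C$. The mapping $B$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$.

Extending a theorem of Jung [7], Khongtham [9] studied the scheme
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(x_n-\lambda_nBx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n).
\end{aligned}\tag{1.1}
$$
Here $P_C$ is the metric projection, $f$ is a contraction, and $A$ is a strongly positive linear operator. The nonexpansive mappings $T_n$ tend to $T$ and satisfy the summability condition of Aoyama, Kimura, Takahashi and Toyoda [1]. The conclusion is strong convergence to the solution of an optimization problem over $F(T)\cap VI(C,B)$.

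Strong convergence differs from weak convergence only in infinite dimensions. There, however, a computation obtains only finitely many coefficients of a vector such as $Tx$. One cannot simply let $T_n$ be a discretization of $T$ in (1.1). The condition of [1] gives uniform convergence on bounded sets, so if each $T_n$ has finite-dimensional range, then $T$ must be compact. We therefore ask whether any discretized scheme converges.

**Definition 1.1.** A *discretized scheme* acts as follows. At step $n$ it chooses a query point $z_n\in C$ and a vector $e_n\in H$, as functions of the earlier answers. It receives the exact answer $a_n=\langle Tz_n,e_n\rangle$, and outputs $x_n\in H$ as a function of $a_1,\dots,a_n$.

These functions are arbitrary and need not be continuous or computable. Finitely many measurements per step are covered by repeating outputs. The definition thus includes adaptive Galerkin methods, combined with any regularization rule based on the measurements.

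Prior knowledge, such as a regularity theorem, is described by a set $K\subset C$ known to contain a fixed point. A set is *σ-precompact* if it is contained in a countable union of compact sets.

Our main result, Theorem 3.1, is that a discretized scheme converging weakly or strongly to a fixed point of every nonexpansive $T:C\to C$ with $F(T)\cap K\ne\emptyset$ exists exactly when $K$ is σ-precompact. No assumption is made on $K$. For $K=C$, such a scheme exists only when weak and strong convergence already coincide for sequences in $C$. Theorems 3.2 and 3.3 give the corresponding results for the optimization problem of [7], [9]. Theorems 3.5 and 3.6 show that the obstruction also occurs for positive semidefinite linear equations, and for randomized schemes with noisy measurements.

We ask only for convergence on each instance, with no rate. The obstruction is therefore different from the familiar lack of uniform error bounds on noncompact sets in information-based complexity [13]. Indeed, for strict contractions the Galerkin iteration converges on every $C$ (Remark 3.7).

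The closest earlier negative results known to us concern linear equations. Seidman [11] showed that the least-squares projection method can diverge for ill-posed equations. Bakushinskii [2] showed that ill-posed equations cannot be regularized without knowledge of the noise level. Ben-Artzi et al. [4] showed that general invertible systems cannot be solved in norm by a single limit from their matrix entries. For nonexpansive mappings, Neumann [10] studied computability when $Tx$ is available to any prescribed accuracy in norm, a setting in which Halpern's iteration converges [15]. The usefulness of compact prior information goes back to Tikhonov [12]. Our main contribution is the converse, for all discretized schemes and all sets $K$.

## II. PRELIMINARIES

Fix an orthonormal basis $\{\varphi_i\}$ of $H$. Topological terms refer to the norm unless we say otherwise. We use standard facts on projections and Opial's property (see [3]), and Minty's lemma: if $B$ is monotone and continuous, $x\in C$, and $\langle Bv,v-x\rangle\ge0$ for all $v\in C$, then $x\in VI(C,B)$.

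A sequence $\{q_j\}$ is *escaping* if $q_j\rightharpoonup q$ and $\|q_j-q\|\to t>0$ for some $q$ and $t$. Every bounded set that is not relatively compact contains such a sequence.

The following observation underlies the negative results. Let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. If $\{q_j\}$ is escaping, then for all $p,x\in H$,
$$
P_{[p,q_j]}x\ \rightharpoonup\ p+\chi\!\left(\frac{\langle x-p,q-p\rangle}{\|q-p\|^2+t^2}\right)(q-p).\tag{2.1}
$$
The right side is a strict contraction in $x$ whose only fixed point is $p$. Thus a mapping that fixes a whole segment can look, under finitely many measurements, almost like one that fixes only an endpoint.

**Lemma 2.1** (See [16].) Suppose $s_n\ge0$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_nb_n$, where $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.

**Lemma 2.2** (Kirszbraun–Valentine; see [14].) A nonexpansive mapping from a subset of a Hilbert space $X$ into a closed convex set $Y\subset X$ extends to a nonexpansive mapping $X\to Y$.

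**Lemma 2.3.** If $R\subset H$ is not σ-precompact, it has a nonempty subset $R^*$ such that every open set meeting $R^*$ meets it in a set that is not σ-precompact. In particular, each ball centered in $R^*$ contains uncountably many points of $R^*$ and an escaping sequence from $R^*$.

**Proof.** Delete from $R$ all open sets whose intersection with $R$ is σ-precompact. Countably many of them have the same union, so the deleted part is σ-precompact. Let $R^*$ be the remainder. ∎

For a nonempty bounded closed convex set $Y\subset H$, fix a dense sequence $\{c_i\}$ in $Y$ and put
$$
c_*=\sum_{i\ge1}2^{-i}c_i,\qquad Y^\circ=\{(1-s)y+sc_*:y\in Y,\ 0<s\le1\}.
$$
This set is dense in $Y$. The next lemma uses the idea of the quasi relative interior of Borwein and Lewis [5].

**Lemma 2.4.** Let $y_j\in Y$ and $y_j\rightharpoonup y\in Y^\circ$, and let $L:H\to\mathbb R^m$ be continuous and linear. For large $j$ there are $y_j'\in Y^\circ$ with $Ly_j'=Ly$ and $\|y_j'-y_j\|\to0$.

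**Proof.** A continuous linear functional that attains its maximum over $Y$ at $y$ also attains it at $c_*$, and hence at every $c_i$. It is therefore constant on $Y$. Thus $Ly$ lies in the relative interior of $L(Y)$.

Choose positive $s_j\to0$ with $\|L(y-y_j)\|/s_j\to0$. For large $j$ there is $v_j\in Y$ such that
$$Lv_j=Ly+s_j^{-1}(1-2s_j)L(y-y_j).$$
Take $y_j'=(1-2s_j)y_j+s_jv_j+s_jy$. ∎

A *table* in a Hilbert space $X$ is a finite set $\tau\subset X\times X$ such that $\|y-y'\|<\|x-x'\|$ for any two different pairs $(x,y),(x',y')\in\tau$. We call $x$ an *argument* and $y$ its *value*. Put
$$
U(\tau)=\{z\in X:\|y-z\|<\|x-z\|\text{ for all }(x,y)\in\tau\}.
$$
Since $\|y-z\|^2-\|x-z\|^2$ is affine in $z$, this set is convex and weakly open. Every fixed point of a nonexpansive extension of $\tau$ satisfies the corresponding non-strict inequalities. Hence, if $Y$ is closed and convex, $Y\cap U(\tau)\ne\emptyset$, and $S:X\to Y$ is a nonexpansive extension of $\tau$, then
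$$
F(S)\subset\overline{Y\cap U(\tau)}.\tag{2.2}
$$

**Lemma 2.5.** Let $Y\subset X$ be closed and convex, let $D$ be a dense subset of $Y$, and let $\tau$ be a table with values in $Y$. Let $p,q\in Y\cap U(\tau)$. Each of the following can be achieved by a table $\tau'\supset\tau$ whose new values lie in $D$ and which satisfies $p,q\in U(\tau')$:

(a) a given point $x\notin[p,q]$ is an argument of $\tau'$;

(b) $\ell\le c$ on $Y\cap U(\tau')$, for a given continuous linear functional $\ell$ and a given $c>\max\{\ell(p),\ell(q)\}$.

**Proof.** (a) We examine the equality case in the classical proof of Kirszbraun's theorem. We may assume that $x$ is not yet an argument. List the pairs of $\tau\cup\{(p,p),(q,q)\}$ as $(x_i,y_i)$. Let $y$ minimize $\max_i\|y-y_i\|/\|x-x_i\|$ over the convex hull of the $y_i$, and let $\rho$ be the minimum.

Then $y=\sum w_iy_i$ is a convex combination over the indices attaining the maximum. Otherwise, a small move toward the projection of $y$ onto the convex hull of those points would lower the maximum. If $\rho\ge1$, the variance identity gives
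$$
\begin{aligned}
\tfrac12\sum_{i,j}w_iw_j\|y_i-y_j\|^2&=\rho^2\sum_iw_i\|x-x_i\|^2\\
&\ge\Big\|x-\sum_iw_ix_i\Big\|^2+\tfrac12\sum_{i,j}w_iw_j\|x_i-x_j\|^2.
\end{aligned}
$$
Thus $x=\sum w_ix_i$, and $\|y_i-y_j\|=\|x_i-x_j\|$ whenever $w_iw_j>0$. For $i\ne j$, this equality holds only between $(p,p)$ and $(q,q)$. So $x$ is an argument of $\tau$ or lies in $[p,q]$, a contradiction. Hence $\rho<1$, and any point of $D$ close enough to $y$ can serve as the value of $x$.

(b) Suppose $\tau$ itself does not work. By convexity and density, there is $m\in D\cap U(\tau)$ with $\max\{\ell(p),\ell(q)\}<\ell(m)<c$. Write $\ell=\langle\nu,\cdot\rangle$ and add the pair $(m+\varepsilon\nu,m)$. Since $m\in U(\tau)$, this gives a table for small $\varepsilon>0$. The new inequality defining $U(\tau')$ is $\ell(z)<\ell(m)+\varepsilon\|\nu\|^2/2$, which proves (b). ∎

For the next two lemmas, fix a discretized scheme and a nonempty bounded closed convex set $Y\subset C$.

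A *position* is a table $\tau$ in $H$ with values in $Y^\circ$, together with an integer $n(\tau)\ge0$, such that the first $n(\tau)$ steps of the scheme can be answered from $\tau$. This means that each successive query $z_k$ is an argument of $\tau$ and receives the answer $\langle y,e_k\rangle$, where $y$ is its value. If $n(\tau)\ge1$, let $x(\tau)$ be the output at step $n(\tau)$. We write $\tau\prec\tau'$ if $\tau\subset\tau'$ and $n(\tau)<n(\tau')$.

**Lemma 2.6.** Let $\mathcal T$ be the weak or the norm topology, and let $K\subset C$. Suppose that the outputs converge in $\mathcal T$ to $p$ whenever $T:C\to C$ is nonexpansive and $F(T)=\{p\}\subset K$. Let $\tau$ be a position, and let $\{q_j\}\subset Y$ be escaping, with weak limit $q\in U(\tau)$.

Then, for all but countably many $p\in K\cap Y\cap U(\tau)$ and for every $\mathcal T$-neighborhood $V$ of $p$, there is a position $\tau'\succ\tau$ such that
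$$
x(\tau')\in V,\qquad p\in U(\tau'),\qquad q_j\in U(\tau')\text{ for some }j.
$$

**Proof.** *Step 1: an extra coordinate.* Let $t=\lim\|q_j-q\|$ and $X=H\oplus\mathbb R$. Identify $H$ with $H\times\{0\}$, and let $\pi:X\to H$ be the orthogonal projection. Put
$$\hat q=(q,t),\qquad \hat Y=\operatorname{conv}(Y\cup\{\hat q\}).$$
The set $\hat Y$ is closed and $\pi\hat Y=Y$. Choose a countable dense set $D\subset\hat Y$ with $\pi D\subset Y^\circ$. This is possible because any point can be moved slightly toward $c_*$.

Consider all runs in which each answer has the form $\langle y,e_k\rangle$, where $y$ is in $\pi D$ or is a value of $\tau$. There are countably many finite runs of this kind, so the set $Q$ of their query points is countable. Fix $p\in(K\cap Y\cap U(\tau))\setminus Q$.

*Step 2: a run converging to $p$.* Regard $\tau$ as a table in $X$. Its entries lie in $H$, so $p,\hat q\in U(\tau)$. Starting from $\tau_{n(\tau)}=\tau$, we construct increasing tables $\tau_k$ in $X$, with new values in $D$ and with $p,\hat q\in U(\tau_k)$.

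At step $k>n(\tau)$, the query $z_k$ lies in $Q$. Since $[p,\hat q]\cap H=\{p\}$, we have $z_k\notin[p,\hat q]$. By Lemma 2.5(a), we can make $z_k$ an argument. If $y$ is its value, we answer $\langle\pi y,e_k\rangle$.

Next, the functional
$$
\ell_i(x,s)=\langle x,\varphi_i\rangle+(s/t)\langle p-q,\varphi_i\rangle
$$
equals $\langle p,\varphi_i\rangle$ at both $p$ and $\hat q$. Applying Lemma 2.5(b) to $\pm\ell_i$ for $i\le k$, we obtain $\tau_k$ with
$$
|\ell_i-\langle p,\varphi_i\rangle|\le1/k\quad\text{on }\hat Y\cap U(\tau_k),\qquad i\le k.\tag{2.3}
$$

By Lemma 2.2, $\{(p,p)\}\cup\bigcup_k\tau_k$ extends to a nonexpansive mapping $S:X\to\hat Y$. Then $T=\pi S|_C$ is a nonexpansive self-mapping of $C$ that fixes $p$, and the run just constructed is the run on $T$.

If $Tx=x$, then $Sx=(x,s)$ for some $s$, and
$$\|x-p\|^2+s^2=\|Sx-Sp\|^2\le\|x-p\|^2.$$
Hence $Sx=x$, and (2.2) and (2.3) give $x=p$. So $F(T)=\{p\}$, and by hypothesis $x_N\in V$ for some $N>n(\tau)$.

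*Step 3: returning to $H$.* Define linear maps $J_j:X\to H$ by
$$J_j(x,s)=x+(s/t)(q_j-q).$$
They fix $H$ pointwise, send $\hat q$ to $q_j$, and map $\hat Y$ into $Y$. For every $\xi\in X$,
$$
J_j\xi\rightharpoonup\pi\xi,\qquad\|J_j\xi\|\to\|\xi\|.\tag{2.4}
$$

Delete from $\tau_N$ the pairs whose arguments lie outside $H$. For each remaining pair $(x,y)\notin\tau$, use Lemma 2.4 to replace $y$ by $y^{(j)}\in Y^\circ$ such that
$$
\langle y^{(j)},e_k\rangle=\langle\pi y,e_k\rangle\quad(k\le N),\qquad\|y^{(j)}-J_jy\|\to0.
$$
The first $N$ answers are exactly the same as before.

The statements that $\tau_N$ is a table and that $p,\hat q\in U(\tau_N)$ consist of finitely many strict inequalities between distances. By (2.4), those concerning the retained pairs remain true for large $j$, with $q_j$ in place of $\hat q$. The resulting table, with $n(\tau')=N$, is the required position. ∎

The last lemma adapts the countable-tree argument used by Kechris [8] in his game for σ-bounded sets.

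**Lemma 2.7.** Suppose $K_0\subset Y$ is not σ-precompact, and let $\mathcal P$ be a family of positions containing the empty position $\tau_0$. For each $k\ge1$ and $\tau\in\mathcal P$, let a family of *$k$-moves from $\tau$* be given. A move is a pair $(\tau',O)$ with $\tau\prec\tau'\in\mathcal P$ and $O\subset U(\tau')$ open. Assume that, for each $k$ and $\tau$, these sets $O$ cover $K_0\cap U(\tau)$ except for a σ-precompact set.

Then there are $\bar p\in K_0$ and $k$-moves $(\tau_k,O_k)$ from $\tau_{k-1}$ such that $\bar p\in O_k$ for all $k\ge1$. Moreover, there is a nonexpansive $T:C\to Y$ whose run has the output $x(\tau_k)$ at step $n(\tau_k)$ and which satisfies
$$\bar p\in F(T)\subset\overline{Y\cap U(\tau_k)}\qquad(k\ge1).$$

**Proof.** For each $k$ and $\tau$, retain countably many moves whose sets $O$ have the same union as before. Only countably many positions can be reached from $\tau_0$ by retained moves. Choose $\bar p\in K_0$ outside all their exceptional sets.

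At each reachable position $\tau$ with $\bar p\in U(\tau)$, and for each $k$, some retained $k$-move has $\bar p\in O$. This gives the sequence by induction. Extend $\{(\bar p,\bar p)\}\cup\bigcup_k\tau_k$ by Lemma 2.2, restrict the extension to $C$, and apply (2.2). ∎

## III. MAIN RESULTS

We begin with the characterization.

**Theorem 3.1.** For an arbitrary set $K\subset C$, the following are equivalent.

i) $K$ is σ-precompact.

ii) There is a discretized scheme that converges strongly to a point of $F(T)$ for every nonexpansive $T:C\to C$ with $F(T)\cap K\ne\emptyset$.

iii) There is a discretized scheme that converges weakly to a point of $F(T)$ for every such $T$.

**Proof.** i) ⇒ ii). Closed convex hulls of compact sets are compact, so $K\subset\bigcup_jK_j$ for some nonempty compact convex sets $K_j\subset C$. Let $N_{j,n}\subset K_j$ be a finite $1/n$-net, and let $P_n$ be the projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Finitely many measurements determine the sets
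$$
Z_{j,n}=\{x\in N_{j,n}:\|P_n(x-Tx)\|\le2/n\},\qquad j\le n.
$$
Output a point of least norm in the first nonempty one, or $0$ if all are empty.

For fixed $j$, every cluster point as $n\to\infty$ of points of $Z_{j,n}$ lies in $F(T)\cap K_j$. Let $j_0$ be the least index for which this intersection is nonempty, and let $p$ be its unique point of least norm. By compactness, $Z_{j,n}$ is empty for $j<j_0$ and large $n$. The set $Z_{j_0,n}$ contains a point within $1/n$ of $p$. The outputs therefore eventually lie in $Z_{j_0,n}$ and have norm at most $\|p\|+1/n$. Their only cluster point in the compact set $K_{j_0}$ is $p$, so they converge strongly to $p$.

The implication ii) ⇒ iii) is immediate.

iii) ⇒ i). Suppose a scheme as in iii) exists and $K$ is not σ-precompact. Then some bounded set $R\subset K$ is not σ-precompact. Take $R^*$ from Lemma 2.3, and put $Y=\overline{\operatorname{conv}}\,R^*$. Choose $e\in H$ and $\kappa_0<\kappa_1$ such that both half-spaces
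$$
V_0=\{x:\langle x,e\rangle<\kappa_0\},\qquad V_1=\{x:\langle x,e\rangle>\kappa_1\}\tag{3.1}
$$
meet $R^*$.

Let $K_0=R^*\cap V_0$, and let $\mathcal P$ consist of the positions $\tau$ with $R^*\cap V_1\cap U(\tau)\ne\emptyset$. A $k$-move from $\tau$ is a pair $(\tau',U(\tau'))$ with $\tau\prec\tau'\in\mathcal P$, where $x(\tau')\in V_0$ for even $k$ and $x(\tau')\in V_1$ for odd $k$. We verify the hypothesis of Lemma 2.7, using Lemma 2.6 for the weak topology.

Let $k$ be even. Some closed ball centered in $R^*$ lies in $V_1\cap U(\tau)$, and it contains an escaping sequence from $R^*$. Apply Lemma 2.6 to this sequence with $V=V_0$. The resulting positions belong to $\mathcal P$, because $U(\tau')$ contains a term of the sequence. Hence the $k$-moves cover all but countably many points of $K_0\cap U(\tau)$.

Let $k$ be odd, and let $E$ be the uncovered part of $K_0\cap U(\tau)$. Suppose $E$ is not σ-precompact. By Lemma 2.3, some closed ball in $U(\tau)$ contains an escaping sequence $\{q_j\}\subset E$. The set $R^*\cap V_1\cap U(\tau)$ is uncountable, so Lemma 2.6 applies to one of its points $p$, with $V=V_1$. Since $p\in U(\tau')$, we have $\tau'\in\mathcal P$. We thus obtain a $k$-move that covers some $q_j\in E$, a contradiction.

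Lemma 2.7 now gives a nonexpansive $T:C\to C$ with a fixed point in $K$ for which the outputs visit both $V_0$ and $V_1$ infinitely often. They do not converge weakly, contrary to iii). ∎

Next we discretize (1.1). Let $C_n\subset C$ be a *polytope*, that is, the convex hull of a nonempty finite set, and put $\Pi_n=P_{C_n}$. The point $\Pi_nv$ is determined by the inner products of $v$ with the vertices of $C_n$. Starting from $x_1\in C$, define
$$
\begin{aligned}
W_n&=\Pi_nT_n\Pi_n(I-\lambda_nB),\\
y_n&=\Pi_n\big[\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))W_nx_n\big],\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nW_ny_n.
\end{aligned}\tag{3.2}
$$
Each step uses finitely many linear measurements of values of $T_n$, $B$, $f$ and $A$. As in Falk's estimates for variational inequalities [6], only the solution needs to be well approximated by $C_n$.

**Theorem 3.2.** Let $B:C\to H$ be $\alpha$-inverse-strongly monotone. Let $T_n:C\to C$ be nonexpansive mappings converging pointwise to $T$, and assume that
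$$F(T)=\bigcap_nF(T_n),\qquad\Omega:=F(T)\cap VI(C,B)\ne\emptyset.$$
Let $A$ be a bounded self-adjoint operator on $H$ with $A\ge\bar\gamma I$, where $\bar\gamma>0$. Let $f:C\to H$ be $k$-Lipschitz, let $u\in H$, and let $\mu,\gamma>0$ satisfy $\eta:=1+\mu\bar\gamma-\gamma k>0$. Put $Gx=(I+\mu A)x-\gamma f(x)-u$, and let $\omega$ be the unique point of $VI(\Omega,G)$. Assume that

i) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

ii) $\{\lambda_n\}$ and $\{\beta_n\}$ lie in compact subsets of $(0,2\alpha)$ and $(0,1)$, respectively;

iii) $d_n:=\operatorname{dist}(\omega,C_n)=o(\alpha_n)$.

Then the sequence (3.2) converges strongly to $\omega$. If $\gamma f=\nabla h$, this point minimizes $\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ over $\Omega$.

**Proof.** The mapping $G$ is Lipschitz and $\eta$-strongly monotone. This gives the existence and uniqueness of $\omega$, and the last assertion. Below, $n$ is large, and $c,M$ denote positive constants independent of $n$ that may change from line to line.

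For $v\in H$, the projection inequality tested at $\Pi_n\omega$ gives
$$\langle v-\Pi_nv,\omega-\Pi_nv\rangle\le d_n\|v-\Pi_nv\|.\tag{3.3}$$
Consequently,
$$
\|\Pi_nv-\omega\|^2\le\|v-\omega\|^2-\tfrac12\|v-\Pi_nv\|^2+2d_n^2.\tag{3.4}
$$
For $x\in C$, put $z=\Pi_n(x-\lambda_nBx)$ and $\Delta=Bx-B\omega$. By (3.3) and inverse-strong monotonicity,
$$
\begin{aligned}
\|z-\omega\|^2\le{}&\|x-\omega\|^2-\big(\|x-z\|^2-2\lambda_n\|\Delta\|\|x-z\|+2\lambda_n\alpha\|\Delta\|^2\big)\\
&-2\lambda_n\langle B\omega,z-\omega\rangle+2d_n\big(\|x-z\|+\lambda_n\|\Delta\|+\lambda_n\|B\omega\|\big).
\end{aligned}
$$
The quadratic form in the first line is uniformly positive definite by ii), and $\langle B\omega,z-\omega\rangle\ge0$. Using Young's inequality and then (3.4) with $v=T_nz$, we get
$$
\|W_nx-\omega\|^2\le\|x-\omega\|^2-c\rho_n(x)+Md_n,\tag{3.5}
$$
with constants independent of $x$, where
$$
\rho_n(x)=\|x-z\|^2+\|Bx-B\omega\|^2+\langle B\omega,z-\omega\rangle+\|T_nz-W_nx\|^2.
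$$

Let $v_n$ be the expression in square brackets in (3.2), and put
$$s_n=\|x_n-\omega\|^2,\qquad r_n=\rho_n(y_n)+\|y_n-W_ny_n\|^2+\|v_n-y_n\|^2.$$
From (3.4), (3.5) and the identity for the squared norm of a convex combination,
$$s_{n+1}\le\|v_n-\omega\|^2-cr_n+Md_n.\tag{3.6}$$
Moreover,
$$
v_n-\omega+\alpha_nG\omega=\alpha_n\gamma(f(x_n)-f(\omega))+(I-\alpha_n(I+\mu A))(W_nx_n-\omega),
$$
and the right side has norm at most $(1-\eta\alpha_n)(s_n+Md_n)^{1/2}$. By convexity of the square, (3.6) gives
$$s_{n+1}\le(1-\eta\alpha_n)s_n+\alpha_n\|G\omega\|^2/\eta+Md_n.$$
Hence $\{x_n\}$ and $\{v_n\}$ are bounded. Using instead $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we obtain
$$
s_{n+1}\le(1-\eta\alpha_n)s_n+\alpha_nb_n,\qquad b_n=2\langle G\omega,\omega-v_n\rangle+\frac{Md_n-cr_n}{\alpha_n}.
$$

By Lemma 2.1, it remains to show that $\limsup b_n\le0$. Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Then $r_n\to0$ along it, and we may assume that $y_n$ and $v_n$ converge weakly to some $\bar y\in C$. The definition of $r_n$ gives $By_n\to B\omega$ and $\langle B\omega,\bar y-\omega\rangle=0$. Therefore, for $v\in C$,
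$$
\langle Bv,v-\bar y\rangle\ge\lim\langle By_n,v-y_n\rangle=\langle B\omega,v-\omega\rangle\ge0.
$$
By Minty's lemma, $\bar y\in VI(C,B)$.

The points $w_n=\Pi_n(y_n-\lambda_nBy_n)$ satisfy $w_n\rightharpoonup\bar y$ and $w_n-T_nw_n\to0$. Since $T_n\bar y\to T\bar y$, we have $\|w_n-T\bar y\|\le\|w_n-\bar y\|+o(1)$. Opial's property gives $T\bar y=\bar y$. Thus $\bar y\in\Omega$, and $\varepsilon\le2\langle G\omega,\omega-\bar y\rangle\le0$, a contradiction. ∎

For the usual kinds of prior information, (3.2) succeeds whenever any discretized scheme does, and uniqueness of the fixed point does not remove the obstruction.

**Theorem 3.3.** Let $K\subset C$ be convex, and suppose that $K$ is closed or $K=-K$. The following are equivalent.

i) $K$ is σ-precompact.

ii) For any parameters satisfying i) and ii) of Theorem 3.2, there are polytopes $C_n\subset C$ such that (3.2) converges strongly to $\omega$ for all data of that theorem with $\omega\in K$.

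iii) There is a discretized scheme that converges strongly to $p$ whenever $T:C\to C$ is nonexpansive and $F(T)=\{p\}\subset K$.

The implications i) ⇒ ii) ⇒ iii) hold for every $K\subset C$.

**Proof.** For i) ⇒ ii), cover $K$ by increasing nonempty compact sets $K_n\subset C$. Let $C_n$ be the convex hull of a finite $(\alpha_n/n)$-net in $K_n$, and apply Theorem 3.2. For ii) ⇒ iii), take $T_n=T$, $B=0$, $f=0$ and $A=I$.

Assume iii), and suppose that a bounded set $R\subset K$ is not σ-precompact. There are $b,b_i\in K$ and $\delta>0$ with
$$b_i\rightharpoonup b,\qquad\|b_i-b\|\ge8\delta.$$
Indeed, take a uniformly separated, weakly convergent sequence $\{g_i\}\subset R$. If $K$ is closed, use a tail of this sequence and its weak limit. If $K=-K$, use $b=0$ and $b_i=(g_i-g_{i+1})/2$. Put
$$
K_0=(b+R)/2,\qquad v_i=(b_i-b)/2,\qquad Y=\overline{\operatorname{conv}}\,(R\cup\{b,b_1,b_2,\dots\}).
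$$
Then $v_i\rightharpoonup0$, $\|v_i\|\ge4\delta$, and $[z,z+v_i]\subset K\cap Y$ for every $z\in K_0$.

Let $\mathcal P$ consist of all positions. A $k$-move from $\tau$ is a pair $(\tau',O)$ such that $\tau'\succ\tau$, each of the first $k$ coordinates varies by at most $1/k$ on $Y\cap U(\tau')$, and
$$O=\{z\in U(\tau'):\|z-x(\tau')\|>\delta\}.$$

Suppose that the uncovered part $E$ of $K_0\cap U(\tau)$ is not σ-precompact, and choose $z\in E^*$. Apply Lemma 2.5(b) repeatedly, with $p=q=z$ and $D=Y^\circ$. This gives a position $\tilde\tau\supset\tau$ that satisfies the coordinate condition, with $n(\tilde\tau)=n(\tau)$ and $z\in U(\tilde\tau)$. Choose an escaping sequence $\{q_j\}\subset E$ in a closed ball about $z$ that has radius less than $\delta$ and lies in $U(\tilde\tau)$.

Since $U(\tilde\tau)$ is weakly open and convex, it contains $[z,z+v_i]$ for some $i$. Uncountably many points $p$ of this segment satisfy $\|p-z\|\ge3\delta$. Apply Lemma 2.6 for the norm topology to $\tilde\tau$ and one such $p$, with $V$ the open ball of radius $\delta$ about $p$. We obtain $\tau'$ and $j$ with $q_j\in U(\tau')$ and $\|q_j-x(\tau')\|>\delta$. Thus a $k$-move covers $q_j\in E$, a contradiction.

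Lemma 2.7 therefore applies, and gives $T$ and $\bar p\in K_0$. The coordinate conditions force $F(T)=\{\bar p\}$, while $\|x(\tau_k)-\bar p\|>\delta$ for every $k$. This contradicts iii). ∎

**Corollary 3.4.**

(a) For $K=C$, the statements of Theorems 3.1 and 3.3 hold if and only if every bounded subset of $C$ is relatively compact.

(b) If $C=H$ and $K$ is a Banach space continuously embedded in $H$, they hold if and only if the embedding is compact.

**Proof.** In both cases the stated condition implies that $K$ is σ-precompact. Conversely, suppose $K$ is σ-precompact. Baire's theorem, applied to the complete metric of $K$, gives a nonempty open subset of $K$ that is relatively compact in $H$. By convexity, it contains a homothetic copy of each bounded subset of $K$. ∎

For example, let $C=H=L^2(0,1)$. Knowing that some fixed point belongs to $H^s(0,1)$ for an unknown $s>0$ is enough for a strongly convergent scheme. Knowing that some fixed point is continuous on $[0,1]$ is not enough even for a weakly convergent one. In $\ell^2$, it is not enough to know that some fixed point belongs to $\ell^1$.

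The obstruction is already present for gradient steps of convex quadratic functions.

**Theorem 3.5.** Let $C=H$. No discretized scheme converges weakly to a fixed point of every mapping $Tx=x-(Mx-b)$ for which $M$ is self-adjoint, $0\le M\le I$, and $Mx=b$ has a solution of norm at most $2$.

**Proof.** Suppose such a scheme exists. Put $t_k=2^{-k-2}$ and fix a unit vector $e$. We construct increasing finite-dimensional spaces $E_k$, positive definite self-adjoint operators $M_k$ on $E_k$, and points $p_k,q_k\in E_k$. With $v_k=q_k-p_k$ and $b_k=M_kp_k$, they will satisfy
$$
\langle M_kv_k,v_k\rangle=t_k^4,\qquad\|M_k\|\le\tfrac12+\sum_{i<k}t_i,\qquad\|p_k\|,\|q_k\|\le1+\sum_{i<k}t_i.
$$
Start with $E_1=\mathbb Re$, $M_1=t_1^4I$, $p_1=0$ and $q_1=e$.

At stage $k$, extend $M_k$ by $\frac12I$ on $E_k^\perp$, and call the extension $M'$. The equation $M'x=b_k$ has the unique solution $p_k$. Run the scheme on this instance up to a step $n_k\ge k$ with
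$$|\langle x_{n_k}-p_k,e\rangle|<1/4.$$
Let $E\supset E_k$ be a finite-dimensional space containing $\varphi_k$ and all $z_i,e_i$ with $i\le n_k$. It is invariant under $M'$. Choose a unit vector $w\perp E$, put $E_{k+1}=E\oplus\mathbb Rw$, and define $M_{k+1}$ by
$$
\langle M_{k+1}(x+sw),x+sw\rangle=\Big\langle M'\Big(x-\frac{s}{t_k}v_k\Big),x-\frac{s}{t_k}v_k\Big\rangle+\frac{t_{k+1}^4}{t_k^2}s^2\qquad(x\in E).
$$
This form is positive definite. Its off-diagonal block $-M_kv_k/t_k$ has norm at most $t_k$, and its last diagonal entry is at most $2t_k^2$. The bound on $\|M_{k+1}\|$ follows.

Set $p_{k+1}=q_k+t_kw$ and $q_{k+1}=p_k$. Then $\langle M_{k+1}v_{k+1},v_{k+1}\rangle=t_{k+1}^4$, and
$$P_Eb_{k+1}=M_kq_k-M_kv_k=b_k.$$
Thus $(M_{k+1},b_{k+1})$ and $(M',b_k)$ have the same compression to $E$.

The union of the $E_k$ is dense, and the compressions are bounded and consistent. They define $M$ and $b$ on $H$, with $0\le M\le I$. For each $k$, the first $n_k$ answers for $(M,b)$ are those of stage $k$.

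Since $\|p_{k+2}-p_k\|=t_{k+1}$, the points $p_{2k+1}$ converge. Their limit has norm at most $2$, and it solves $Mx=b$ because $P_{E_k}(Mp_k-b)=0$. But $\langle p_k,e\rangle$ alternates between $0$ and $1$, so $\langle x_n,e\rangle$ does not converge. ∎

For the last theorem, a *randomized noisy scheme* also chooses a noise level $\sigma_n>0$, as small as it likes, and receives $\langle Tz_n,e_n\rangle+\sigma_ng_n$. The $g_n$ are independent standard Gaussian variables. All choices and outputs are jointly measurable functions of the answers received and of an independent random seed.

**Theorem 3.6.** Suppose $C$ has a bounded subset that is not relatively compact. Then no randomized noisy scheme converges weakly to a fixed point, almost surely, for every nonexpansive $T:C\to C$.

**Proof.** Suppose such a scheme exists. Given the seed, the density of the first $n$ answers is a product of Gaussian densities. If $S_jx\rightharpoonup Sx$ for every $x\in C$, the densities for $S_j$ converge pointwise to the density for $S$. By Scheffé's lemma, the law of $x_n$ converges in total variation.

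Choose half-spaces as in (3.1) that both meet $C$. For $i=0,1$, let $D_i\subset V_i$ be the intersection of $C$ with a closed ball centered in $C$. By convexity, every nonempty relatively open subset of $D_i$ contains an escaping sequence. Let $\mathcal O_{i,k}$ be the set of $(p,q)\in D_0\times D_1$ such that, for $T=P_{[p,q]}|_C$,
$$\Pr(x_n\in V_i)>1-2^{-k}\quad\text{for some }n\ge k.$$
This set is open by the first paragraph.

It is also dense. For $i=0$, keep $p$ fixed and take an escaping sequence $\{q_j\}\subset D_1$ in a small neighborhood of $q$. By (2.1), the projections converge pointwise weakly to a contraction of $C$ with fixed point $p\in V_0$. The displayed inequality holds for this contraction, and hence for $P_{[p,q_j]}|_C$ when $j$ is large. The case $i=1$ is symmetric.

By Baire's theorem, some pair belongs to every $\mathcal O_{i,k}$. For this pair, the Borel–Cantelli lemma shows that the outputs almost surely visit both $V_0$ and $V_1$ infinitely often, a contradiction. ∎

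**Remark 3.7.** Three standard arguments mark the limits of the negative results. Let $C_n$ be increasing polytopes with dense union in $C$.

1. If $T$ is a contraction with constant $k<1$ and fixed point $p$, then $x_{n+1}=\Pi_nTx_n$ converges strongly, because $\|x_{n+1}-p\|\le k\|x_n-p\|+\operatorname{dist}(p,C_n)$.

2. If $C$ is bounded and the nonexpansive mapping $T$ has a unique fixed point, then points $x_n\in C_n$ with $\|x_n-\Pi_nTx_n\|\le1/n$ converge weakly to it, by Minty's lemma. Such points can be found by a finite search. Hence "strongly" cannot be replaced by "weakly" in Theorem 3.3 iii).

3. If the nonlinear measurement $\|Tz\|$ is also available, the norm of the unmeasured part of $Tz$ is known. Halpern's iteration can then be run with summable errors, and it converges strongly whenever $F(T)\ne\emptyset$, by [15].

## IV. CONCLUSION

In a separable Hilbert space, a deterministic scheme based on linear measurements can approximate a fixed point of every nonexpansive self-mapping of $C$ with a fixed point in $K$ exactly when $K$ is σ-precompact. For convex $K$ that is closed or symmetric, the same condition decides whether the optimization problem of [7], [9], with its solution known to lie in $K$, has a strongly convergent discretization. When it does, (3.2) is such a discretization. Our negative result for randomized schemes concerns $K=C$ and positive measurement noise. Randomized schemes with exact measurements are not treated here.

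## REFERENCES

[1] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.*, vol. 67, pp. 2350–2360, 2007.

[2] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Comput. Math. Math. Phys.*, vol. 24, no. 4, pp. 181–182, 1984.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel, "Computing spectra – On the solvability complexity index hierarchy and towers of algorithms," arXiv:1508.03280.

[5] J. M. Borwein and A. S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Math. Program.*, vol. 57, pp. 15–48, 1992.

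[6] R. S. Falk, "Error estimates for the approximation of a class of variational inequalities," *Math. Comp.*, vol. 28, pp. 963–971, 1974.

[7] J. S. Jung, "A general iterative approach to variational inequality problems and optimization problems," *Fixed Point Theory Appl.*, vol. 2011, Article ID 284363, 2011.

[8] A. S. Kechris, "On a notion of smallness for subsets of the Baire space," *Trans. Amer. Math. Soc.*, vol. 229, pp. 191–207, 1977.

[9] W. Khongtham, "A general iterative scheme for variational inequality problems and fixed point problems," 2014.

[10] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Log. Methods Comput. Sci.*, vol. 11, no. 4, 2015, arXiv:1506.05127.

[11] T. I. Seidman, "Nonconvergence results for the application of least-squares estimation to ill-posed problems," *J. Optim. Theory Appl.*, vol. 30, pp. 535–547, 1980.

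[12] A. N. Tikhonov, "On the stability of inverse problems," *Dokl. Akad. Nauk SSSR*, vol. 39, pp. 195–198, 1943.

[13] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[14] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *Amer. J. Math.*, vol. 67, pp. 83–93, 1945.

[15] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.*, vol. 58, pp. 486–491, 1992.

[16] H. K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, pp. 240–256, 2002.
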